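# The Strength of Lifted Gomory Cuts With a 0,1 Basic Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Kis and Molinaro used a bound on the basic variable to lift the Gomory function to a family of wedge cuts. We determine how much more any lifting can gain on a single row with a 0,1 basic variable and a nonnegative objective. Let $R$ bound the absolute values of the coefficients of the integer nonbasic variables. The wedge cuts are within a bounded factor of every lifting if and only if $R<2$. For every $R\ge1$ and every fixed right-hand side, one split cut is within a factor $O(R)$. This order is best possible, even for the whole split closure.

**Keywords:** Gomory mixed integer cut, wedge inequality, lifting, split closure, worst-case strength

## 1 Introduction

If the basic variable of a tableau row is a free integer, the Gomory function has only one minimal lifting, which gives the Gomory mixed integer (GMI) cut. A bound on the basic variable creates others. Balas and Qualizza [2] found the lopsided cut. Cornuéjols, Kis and Molinaro [5] joined it to the GMI cut by a family of wedge cuts with parameter $\alpha\in[0,1]$, and proved that these are extreme and are split cuts. Yıldız and Cornuéjols [11] later developed a theory of minimal and extreme functions for constrained basic variables. Extremality, however, does not limit how much better an objective bound another lifting can give.

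We answer this question for one row with a 0,1 basic variable and a nonnegative objective, in terms of the largest absolute coefficient $R$ of an integer nonbasic variable. The GMI cut is best possible for $R\le 1$ and can be arbitrarily weak for $R>1$. The wedge cuts lose a bounded factor for $R<2$ and can be arbitrarily weak for $R\ge2$. Letting $\alpha$ slightly exceed 1 reduces the loss to $O(R)$ for each fixed right-hand side, whatever the number of variables and the denominators of the coefficients. No family of split cuts achieves a better order. The lower bounds need only three integer nonbasic variables.

Our worst-case comparison follows Goemans [8]. The closest results we know concern corner relaxations with continuous nonbasic variables. There Basu, Bonami, Cornuéjols and Margot [3] showed that the split closure can be arbitrarily weak with two rows, and Averkov, Basu and Paat [1] determined how many facets lattice-free sets need to give a bounded ratio. In that model the bound on the basic variable and the integrality of the nonbasics play no role. For single rows, Fukasawa and Goycoolea [7] observed experimentally that general cuts add little to rounding cuts.

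## 2 Setup

Fix $f\in(0,1)$ and let $\lambda=1-f$ and $m=\min\{f,\lambda\}$. A *row* is a system

$$x=f+\sum_{q\in Q}q\,s_q+\sum_{r\in N}r\,y_r,\qquad x\in\{0,1\},\quad s_q\ge0,\quad y_r\in\mathbb Z_+,$$

where $Q$ and $N$ are finite sets of nonzero reals, called *columns*. The row is *$R$-bounded* if $N\subseteq[-R,R]$. Its linear relaxation LP keeps the bounds $0\le x\le1$. Substituting $1-x$ for $x$ exchanges $f$ with $\lambda$ and negates all columns. We call this operation *reflection*.

The Gomory function is $\psi(v)=\max\{v/\lambda,-v/f\}$. A *lifting* is a function $\pi:\mathbb R\to\mathbb R$ such that

$$\sum_q\psi(q)s_q+\sum_r\pi(r)y_r\ge1$$

is valid for every row. Define

$$\Phi(v)=\max\{1-\psi(\lambda-v),\,1-\psi(-f-v)\}=\begin{cases}(1+v)/\lambda & v\le -f\\ -v/f & -f\le v\le0\\ v/\lambda&0\le v\le\lambda\\ (1-v)/f& v\ge\lambda.\end{cases}$$

The GMI cut is given by the lifting $\pi_{GMI}$ that has period 1 and equals $\Phi$ on $[-1,1]$. We call a nonnegative integer vector $y$ of finite support a *combination*, and $\sum_r ry_r$ its *value*.

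**Proposition 1.** *A function $\pi$ is a lifting if and only if $\sum_r\pi(r)y_r\ge\Phi(\sum_r ry_r)$ for every combination $y$. A function on $N$ that satisfies this for all $y\in\mathbb Z_+^N$ extends to a lifting.*

*Proof.* Let $y$ have value $v$. Since $\psi$ is sublinear, any solution $(x,s,y)$ has $\sum_q\psi(q)s_q\ge\psi(x-f-v)$. When $Q=\{1,-1\}$, equality is attained for both $x=0$ and $x=1$. This proves the first statement. For the second, set $\pi=\psi$ outside $N$ and treat the corresponding variables as continuous. $\square$

We minimize $\sum_q d(q)s_q+\sum_r c(r)y_r$ with $c,d\ge0$, as for the reduced costs of an optimal basis. The optimal value over LP is 0. For a cut or a family of cuts $\mathcal F$, let $z(\mathcal F)$ be the infimum after adding $\mathcal F$ to LP. Let $\rho_R(\mathcal F)$ be the least $K\ge1$ such that

$$z(\pi)\le K\,z(\mathcal F)$$

for all $R$-bounded rows, all such objectives and all liftings $\pi$. If there is no such $K$, set $\rho_R(\mathcal F)=\infty$. Liftings form a convex set, so by LP duality this ratio is unchanged if finitely many liftings may be added at once.

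## 3 Scaled inequalities

Scaling a row before rounding is a standard device, see Marchand and Wolsey [9]. Write the row as $(1-x)+\sum_q qs_q+\sum_r ry_r=\lambda$ and multiply it by a real $\alpha$ such that $\alpha\lambda$ has fractional part $f_0\ne0$. The GMI cut of the resulting equation is the split cut

$$\sum_q\chi_\alpha(q)s_q+\sum_r\varphi_\alpha(r)y_r+\varphi_\alpha(1)(1-x)\ge1,\tag{$C_\alpha$}$$

where

$$\chi_\alpha(v)=\max\Big\{\frac{\alpha v}{f_0},\frac{-\alpha v}{1-f_0}\Big\},\qquad \varphi_\alpha(r)=\min_{k\in\mathbb Z}\chi_\alpha(r-k/\alpha).$$

The multipliers $\alpha$ and $-\alpha$ give the same cut. Writing $\|\cdot\|$ for the distance to the nearest integer, we have

$$\chi_\alpha(v)\ge|\alpha v|,\qquad \|\alpha r\|\le\varphi_\alpha(r)\le1,\qquad \varphi_\alpha(r)+\varphi_\alpha(\lambda-r)=1.\tag{1}$$

If $P=1/\alpha>\lambda$, then $\chi_\alpha(v)=\max\{v/\lambda,-v/(P-\lambda)\}$. In this case $\varphi_\alpha$ has period $P$, rises linearly from 0 to 1 on $[0,\lambda]$, and falls linearly to 0 on $[\lambda,P]$.

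### 3.1 Wedge cuts

**Proposition 2.** *For $0<\alpha\le1$, the inequality $C_\alpha$ is the wedge cut of [5] with parameter $\alpha$. In particular, $C_1$ is the GMI cut.*

*Proof.* Let $\kappa=\varphi_\alpha(1)=(P-1)/(P-\lambda)$. Eliminate $1-x$ using the row and divide by $1-\kappa\lambda=Pf/(P-\lambda)$. Since $(\chi_\alpha(v)-\kappa v)/(1-\kappa\lambda)=\psi(v)$, the coefficient of $s_q$ becomes $\psi(q)$. That of $y_r$ becomes

$$\min_{k\in\mathbb Z}\Big\{\psi(r-kP)+\frac{k(1-P)}f\Big\}=\min_{k\in\mathbb Z}\max\Big\{\frac{k-r}f,\ \frac r\lambda-\frac{k(1-\alpha\lambda)}{\alpha f\lambda}\Big\},$$

which is the function $\bar\pi_\alpha$ of [5]. $\square$

For $0\le\delta\le f\lambda/2$, let $\mathcal W_\delta$ consist of the cuts $C_\alpha$ with $0<\alpha\le1+\delta$ and the lopsided cut, for both the row and its reflection. Thus $\mathcal W_0$ is the full family of [5]. Let $\mathcal S$ be the family of all split cuts for LP.

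### 3.2 The face $x=1$

The next lemma will certify our examples. Its second part is a case of the known equivalence between split cuts and GMI cuts [6, 10]. We include a proof for real data, based on the membership LP of Bonami [4].

**Lemma 1.** *Let $p=(1,s,y)$ belong to LP.*

1. *If $s=0$ and $p$ satisfies $C_\alpha$ for all $0<\alpha\le1+\delta$, then $p$ satisfies $\mathcal W_\delta$.*
2. *If $p$ satisfies $C_\alpha$ for all $\alpha>0$ with $\alpha\lambda\notin\mathbb Z$, then $p$ satisfies $\mathcal S$.*

*Proof.* For the first part, note that $P=1/\alpha\ge1-\delta>\max\{f,\lambda\}$. At $p$ the reflected cut reads $\sum_rS(r)y_r\ge1-S(-1)$, where $S$ is the sawtooth of period $P$ that is 0 at 0 and has its peak of 1 at $P-f$. The last identity of (1), for the reflected row, gives $1-S(-1)=S(\lambda)$. Concavity of $S$ on $[0,P]$ gives $S\ge S(\lambda)\varphi_\alpha$, so the reflected cut follows from $C_\alpha$. The lopsided cuts are pointwise limits of wedge cuts [5, Proposition 4], so they hold too.

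For the second part, let $\xi=(s,y)$ and let $a$ be the vector of all columns, so that $a\cdot\xi=\lambda$. On the face $x=1$, a split disjunction has the form $u\cdot\xi\le k$ or $u\cdot\xi\ge k+1$, with $u,k$ integral and $u$ zero on the continuous variables. We may assume $u\cdot\xi=k+\omega$ with $0<\omega<1$.

It suffices to find $\zeta$ with $0\le\zeta\le\xi$, $a\cdot\zeta=\omega\lambda$ and $u\cdot\zeta=\omega(k+1)$. Indeed, $\xi$ is then a convex combination of $\zeta/\omega$ and $(\xi-\zeta)/(1-\omega)$, which lie in the face and satisfy the disjunction. The vector $\omega\xi$ meets the first two conditions and has $u\cdot\omega\xi<\omega(k+1)$. So we need only show that the maximum of $u\cdot\zeta$ under these two conditions is at least $\omega(k+1)$.

By duality this maximum is $\min_{\alpha\in\mathbb R}\{\alpha\omega\lambda+U^+\}$, where $U^\pm=\sum_i\xi_i\max\{0,\pm(u_i-\alpha a_i)\}$. Fix $\alpha$ and let $h=\alpha\lambda-k$. Then $U^+-U^-=\omega-h$, and we must show $U^+\ge\omega(1-h)$. This is trivial for $h\ge1$, and for $h\le0$ it follows from $U^+\ge\omega-h$. For $0<h<1$, the cut $C_\alpha$ gives $U^-/h+U^+/(1-h)\ge1$. Eliminating $U^-$ yields $U^+\ge\omega(1-h)$. $\square$

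## 4 Strength of liftings

We can now state the main result. Throughout, $0\le\delta\le f\lambda/2$ and

$$D=\max\{\delta,\,1-R/2\},\qquad \Delta=\min\{D,\,f\lambda/2\}.$$

Note that $\delta\le\Delta\le\min\{m/2,1/8\}$. We read $1/0$ as $\infty$.

**Theorem 1.** *For every $f\in(0,1)$:*

1. *$\rho_R(C_1)=1$ for $R\le1$, and $\rho_R(C_1)=\infty$ for $R>1$.*
2. *For $R\ge1$,*
$$\frac1{16D}\le\rho_R(\mathcal W_\delta)\le\frac{3000R}\Delta.$$
*In particular, $\rho_R(\mathcal W_0)$ is finite if and only if $R<2$.*
3. *For $R\ge1$,*
$$\frac R9\le\rho_R(\mathcal S)\le\frac{6000R}{f\lambda}.$$
*For $R\ge2$, also $\rho_R(\mathcal S)\ge1/(64f\lambda)$.*

Part 1 and the lower bounds are proved in Section 5. The upper bounds follow from the next theorem, taking $\delta=f\lambda/2$ for part 3. It shows that a single cut, chosen according to the objective, is enough.

**Theorem 2.** *Suppose $R\ge1$ and $\Delta>0$. Consider an $R$-bounded row, a nonnegative objective, a lifting $\pi$ and a real number $z_0$ with $0<z_0\le z(\pi)$. Then some cut $C_\alpha$ of the row or of its reflection, with $1/2\le\alpha\le1+\delta$, has $z(C_\alpha)\ge\Delta z_0/(3000R)$.*

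The idea is that cheap combinations must avoid an interval of length almost 1. If the GMI cut is weak, it is cheap to move in both directions. We show that the cheap columns must then lie near a lattice $P\mathbb Z$ with $P$ at least almost 1, and we take $\alpha=1/P$.

Scale the objective so that $z_0=1$, and let $\varepsilon=\Delta/(100R)$. By LP duality there are multipliers $t\ge0$ for the cut and $\theta\in\mathbb R$ for the bounds on $x$ such that

$$d(q)\ge t\psi(q)+\theta q,\qquad c(r)\ge t\pi(r)+\theta r,$$
$$A:=t+\theta\lambda\ge1,\qquad B:=t-\theta f\ge1.$$

Hence

$$d(q)\ge\max\{Aq/\lambda,-Bq/f\}\ge\psi(q)\ge|q|.\tag{2}$$

By Proposition 1, every combination $y\in\mathbb Z_+^N$ of value $v$ costs at least

$$\Psi(v):=t\Phi(v)+\theta v=\begin{cases}B-A(-f-v)/\lambda& v\le-f\\ -Bv/f&-f\le v\le0\\ Av/\lambda&0\le v\le\lambda\\ A-B(v-\lambda)/f&v\ge\lambda.\end{cases}\tag{3}$$

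Let $\mu^+$ and $\mu^-$ be the minima of $c(r)/|r|$ over the positive and the negative $r\in N$, with $\min\emptyset=\infty$. Let $\mu=\max\{\mu^+,\mu^-\}$. Reflection exchanges $A$ with $B$ and $\mu^+$ with $\mu^-$, and it preserves the GMI cut.

### 4.1 When the GMI cut is weak

**Lemma 2.** *Suppose $z(C_1)<\Delta/(3000R)$. Then $\mu<\varepsilon/6$, and*

$$c(r)\ge\frac m{5R}\min\{1,\psi(r)\}\tag{4}$$

*for all $r\in N$ in the interval $[-f-\lambda/2,\ \lambda+f/2]$, which contains $[-1/2,1/2]$.*

*Proof.* For $\beta\ge2$, add $\beta\lambda+f$ times the GMI cut and $\beta-1$ times the bound $f-x\ge-\lambda$, and eliminate $x$. We get an inequality $I_\beta$ with right-hand side 1. The coefficient of $s_q$ is $\max\{q/\lambda,-\beta q/f\}$, and that of $y_r$ is

$$G_\beta(r)=(\beta\lambda+f)\pi_{GMI}(r)-(\beta-1)r.$$

On $[0,1]$ we have $G_\beta(r)=\min\{r/\lambda,\,1-\beta(r-\lambda)/f\}\le1$. Also $G_\beta(r+1)=G_\beta(r)-(\beta-1)$, so $G_\beta(r)\le0$ for $r\ge1$. For $r<0$ we have $G_\beta(r)\le\beta|r|/f$ and $G_2(r)\le2+|r|$. If every coefficient of $I_\beta$ is at most $K$ times the corresponding cost, then $z(C_1)\ge1/K$.

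**Claim 1.** *$\mu^-<B/(8R)$ and $\mu^+<A/(8R)$.*

Suppose $\mu^-\ge B/(8R)$ and take $\beta=2B$. For $r>0$ we have $G_\beta(r)\le\max\{0,\Psi(r)\}\le c(r)$. For $r<0$ we have $G_\beta(r)\le2B|r|/f\le(16R/f)c(r)$. The continuous coefficients are at most $2d(q)$ by (2). Hence $z(C_1)\ge f/(16R)$, a contradiction. The second inequality follows by reflection.

**Claim 2.** *Inequality (4) holds.*

For $r\in[-f,\lambda]$, (3) gives $c(r)\ge\psi(r)$. By reflection it remains to treat $\lambda<r\le\lambda+f/2$. If $B\le3A/2$, then $c(r)\ge\Psi(r)\ge A-B/2\ge1/4$, which suffices. So assume $B>3A/2$. Then $\Psi\ge B/3$ on $[-1,-f/3]$.

Let the column $-b$ attain $\mu^-$. By Claim 1, $c(-b)<B/8$. Also $b>f$, since otherwise (3) would give $\mu^-\ge B/f$. Let $n\ge0$ be the largest integer with $-b+nr\le-f/3$. Since $r\le1-f/2$, the value $-b+nr$ lies in $[-1,-f/3]$. Therefore $nc(r)>B/3-B/8>1/5$. As $n\le b/r\le R/\lambda$, we get $c(r)>\lambda/(5R)$. This proves the claim.

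To bound $\mu$, we may assume by reflection that $\mu=\mu^-$, and also that $\mu>0$. We compare $I_2$ with the costs:

- For $r>\lambda+f/2$, we have $G_2(r)\le0$.
- For $-f-\lambda/2\le r\le\lambda+f/2$, we have $G_2(r)\le3\min\{1,\psi(r)\}\le(15R/m)c(r)$.
- For $r<-f-\lambda/2$, we have $|r|>1/2$, so $G_2(r)\le5|r|\le5c(r)/\mu$.
- The continuous coefficients are at most $2d(q)$.

Thus $z(C_1)\ge\min\{m/(15R),\mu/5\}$. The hypothesis forces $\mu<\Delta/(600R)=\varepsilon/6$. $\square$

### 4.2 Finding a period

Define the *weight* of $r\in N$ as $w(r)=c(r)+\mu|r|$, and the weight of a combination as $\sum_rw(r)y_r$.

**Lemma 3.** *Suppose $\mu<\infty$. There is $P\in[1/(1+\delta),\,2]$ such that every $r\in N$ with $|r|>1/2$ satisfies*

$$\min\{1,\ \operatorname{dist}(r,P\mathbb Z)/\Delta\}\le w(r)/\varepsilon.$$

*Proof.* The only property of $\mu$ that we use is $\mu\ge\mu^+,\mu^-$. We may therefore assume $\mu>0$, since the case $\mu=0$ follows by letting $\mu\downarrow0$ and taking a limit point of the numbers $P$.

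Call $r\in N$ *cheap* if $|r|>1/2$ and $w(r)<\varepsilon$. Only cheap columns need attention, and if there are none we take $P=1$. Let $g$ be a cheap column minimizing $\nu=w(g)/|g|$. Then $\mu\le\nu<2\varepsilon$. By reflection we may assume $g>0$.

**Claim 3.** *Let $X$ be a set of values of combinations of cheap columns, each of weight at most $\eta$. If $1-8\eta-10R\nu>0$, then $X+g\mathbb Z$ misses an open interval of this length.*

If $A\ge B$, then $\Psi(v)\ge\min\{v,1-v\}$ on $[0,1]$. Otherwise $\Psi(v)\ge\min\{-v,1+v\}$ on $[-1,0]$. So there is an open interval $J\subset[-1,1]$ of length 1 such that any combination with value in $J$ costs at least the distance from its value to the boundary of $J$.

Every $v\in X$ has $|v|\le\eta/\nu$, by the choice of $g$. Let $-b$ attain $\mu^-$, and fix an integer $n$ with

$$\eta/\nu+1\le nb\le\eta/\nu+1+R.$$

Suppose $v-nb+ig\in J$ for some $v\in X$ and $i\in\mathbb Z$. Since $v-nb\le-1$, we have $0\le ig\le2\eta/\nu+2+R$. Thus $v-nb+ig$ is the value of a combination, of cost at most

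$$\eta+\mu nb+\nu ig\le4\eta+\nu(3+2R)\le4\eta+5R\nu.$$

Hence $X+g\mathbb Z-nb$ meets $J$ only within distance $4\eta+5R\nu$ of its ends. This proves the claim.

We now refine the lattice $g\mathbb Z$ one column at a time. We use Dirichlet's theorem: for all reals $\gamma$ and $T\ge1$ there are coprime integers $p,k$ with $1\le k\le T$ and $|k\gamma-p|<1/T$.

List the cheap columns as $r_1,r_2,\dots$ and set $P_0=g$. Apply the theorem with $\gamma=r_j/P_{j-1}$ and $T=1/(16w(r_j))$ to obtain $p_j,k_j$, and set $P_j=P_{j-1}/k_j$. Then

$$k_jw(r_j)\le\tfrac1{16},\qquad |r_j-p_jP_j|\le16P_jw(r_j).\tag{5}$$

Let $X_j=\{\sum_{i\le j}n_ir_i: n_i\in\{0,\dots,k_i-1\}\}$. The corresponding combinations have weight at most

$$\eta_j:=\sum_{i\le j}(k_i-1)w(r_i)\le\varepsilon\prod_{i\le j}k_i\le R\varepsilon/P_j.\tag{6}$$

Since $p_i$ and $k_i$ are coprime, the numbers $n_ip_iP_i$ with $0\le n_i<k_i$ represent all cosets of $P_{i-1}\mathbb Z$ in $P_i\mathbb Z$. So every point of $P_j\mathbb Z$ is congruent modulo $g$ to a sum $\sum_{i\le j}n_ip_iP_i$. By (5), its distance to $X_j+g\mathbb Z$ is at most

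$$16\varepsilon\sum_{i\le j}(k_i-1)P_i=16\varepsilon\sum_{i\le j}(P_{i-1}-P_i)\le16R\varepsilon.$$

Because this sum telescopes, the error does not grow with the number of columns. Any open interval missed by $X_j+g\mathbb Z$ thus has length at most $P_j+32R\varepsilon$. Claim 3 and $\nu<2\varepsilon$ give

$$P_j\ge1-8\eta_j-52R\varepsilon.\tag{7}$$

We show by induction that $P_j\ge1/4$. This holds for $P_0=g$. If $P_{j-1}\ge1/4$, then (5) and (6) give $\eta_j\le4R\varepsilon+1/16$. Since $R\varepsilon\le1/800$, (7) yields $P_j\ge1/2-84R\varepsilon\ge1/4$.

Now (6) improves to $\eta_j\le4R\varepsilon$. By (7) and (5), the last term $P^*$ of the sequence satisfies

$$P^*\ge1-84R\varepsilon=1-0.84\Delta,\qquad \operatorname{dist}(r,P^*\mathbb Z)\le16Rw(r)\ \text{ for all cheap } r.$$

There are three cases.

- If $P^*\ge1$, take $P=P^*/\lfloor P^*\rfloor\in[1,2)$. Then $P\mathbb Z\supseteq P^*\mathbb Z$.
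- If $P^*<1$ and $\Delta=\delta$, take $P=P^*$. This is allowed since $1-0.84\delta\ge1/(1+\delta)$ for $\delta\le1/8$.
- If $P^*<1$ and $\Delta>\delta$, take $P=1$. Here $\Delta\le1-R/2$, so $2P^*>2-2\Delta\ge R\ge g$. Since $g/P^*$ is an integer, $P^*=g$. Claim 3 with $X=\{0\}$ gives $1-g\le10R\nu$. For cheap $r$, let $k$ be an integer nearest to $r/g$. Then $|k|\le3|r|$, so $|r-k|\le16Rw(r)+30R\nu|r|\le46Rw(r)$.

In every case $\operatorname{dist}(r,P\mathbb Z)/\Delta\le46Rw(r)/\Delta\le w(r)/\varepsilon$ for all cheap $r$. $\square$

### 4.3 Choosing the cut

*Proof of Theorem 2.* If $z(C_1)\ge\Delta/(3000R)$ we are done. Otherwise Lemmas 2 and 3 apply. Let $P$ be given by Lemma 3 and set $\alpha=1/P$. Reflecting if necessary, assume $\lambda\le1/2$.

Since $P\ge1-\Delta$, we have $P-\lambda\ge f/2$. Hence $\chi_\alpha(v)\le2\psi(v)\le|v|/\Delta$. For $|r|>1/2$, Lemma 3 now gives $\varphi_\alpha(r)\le w(r)/\varepsilon$. The same bound holds for $|r|\le1/2$, because (4) gives $\varphi_\alpha(r)\le2\min\{1,\psi(r)\}\le(10R/m)c(r)$.

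Next, $\varphi_\alpha(1)\le2/3$. Indeed, for $P\ge1$ it equals $(P-1)/(P-\lambda)\le1/(2-\lambda)$. For $P<1$ it is at most $(1-P)/\lambda\le\Delta/\lambda\le1/2$.

Let $\tau=\mu$ if $\mu=\mu^-$, and $\tau=-\mu$ otherwise. Then $w(r)\le3c(r)+\tau r$ for every $r\in N$. This is clear when $\tau r\ge0$, and when $\tau r<0$ it follows from $\mu|r|\le c(r)$.

Finally, take a point of LP satisfying $C_\alpha$. The row and (2) give $|\sum_rry_r|\le1+\sum_qd(q)s_q$. Since $|\tau|/\varepsilon<1/6$,

$$\frac13\le\sum_q\chi_\alpha(q)s_q+\sum_r\varphi_\alpha(r)y_r\le2\sum_qd(q)s_q+\frac3\varepsilon\sum_rc(r)y_r+\frac16\Big(1+\sum_qd(q)s_q\Big).$$

The point therefore costs at least $\varepsilon/18=\Delta/(1800R)$. $\square$

## 5 Examples

We complete the proof of Theorem 1. If $R\le1$, every lifting has $\pi(r)\ge\Phi(r)=\pi_{GMI}(r)$ on $N$, so $\rho_R(C_1)=1$.

For the lower bounds we may assume $f\le1/2$, by reflection. In each example $Q=\{1,-1\}$, $d=\psi$, and $c$ extends to a lifting $\pi$ by Proposition 1. Then $z(\pi)=1$. This is also the integer optimum, attained at $s_1=\lambda$, so one lifting closes the entire gap. We repeatedly use that $\Phi(0)=0$ and that $\Phi\le0$ outside $(-1,1)$.

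### 5.1 The GMI cut

Let $R>1$. Choose a non-integer $b\in(1,R]$, and let $N=\{b,-b\}$ and $c=0$. All values lie in $b\mathbb Z$, so $c$ extends to a lifting. The point with $x=f$, $s=0$ and $y_b=y_{-b}$ large satisfies the GMI cut at cost 0. This proves part 1.

### 5.2 Wedge cuts

Let $0<e\le1/8$ and consider

$$b=2-2e,\qquad N=\{1,b,-b\},\qquad c(1)=2e/\lambda,\qquad c(\pm b)=0.\tag{8}$$

A combination with $y_1=n$ has cost $2ne/\lambda$ and value $v=k(1-e)+ne$ for some integer $k\equiv n\pmod 2$. In particular $n\ge1$ when $k=\pm1$.

- If $k\ge1$, then $v\ge1$ and $\Phi(v)\le0$.
- If $k=0$, then $\Phi(v)\le v/\lambda=ne/\lambda$.
- If $k\le-1$, then $\Phi(v)\le(1+v)/\lambda\le2ne/\lambda$.

So $c$ extends to a lifting.

The lower bound in part 2 is trivial for $D>1/8$. Otherwise take any positive $e\in[D,1/8]$. The row is then $R$-bounded. Consider the point

$$x=1,\qquad s=0,\qquad y_1=4,\qquad y_b=1/e^2,$$

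with $y_{-b}>0$ determined by the row. It costs $8e/\lambda\le16e$. For $0<\alpha\le1+\delta$ we have $\alpha b\le2-2e^2$. Using (1):

- If $\alpha b\le1/2$, then $\varphi_\alpha(b)=(1-\alpha b)/(1-\alpha\lambda)\ge1/2$.
- If $|\alpha b-1|\le1/4$, then $3/8\le\alpha\le5/7$, so $\varphi_\alpha(1)\ge\|\alpha\|\ge1/4$.
- Otherwise $\varphi_\alpha(b)\ge\|\alpha b\|\ge2e^2$.

In each case $C_\alpha$ holds, so $z(\mathcal W_\delta)\le16e$ by Lemma 1. Taking $e=D$, or $e\downarrow0$ when $D=0$, proves part 2.

### 5.3 Split cuts

Let $\alpha>0$ and $h=\|\alpha\lambda\|\in(0,1/2]$. One of the multipliers $\pm\alpha$ has $f_0=h$, and they give the same cut. Therefore

$$\varphi_\alpha(2\lambda)=\frac{1-2h}{1-h},\qquad\text{and}\qquad\varphi_\alpha(3\lambda)=\frac{3h-1}h\ \text{ if } h\ge\tfrac13.\tag{9}$$

The bound $R/9$ is trivial for $R<9$. For $R\ge9$, take

$$N=\{2\lambda,3\lambda,-R\},\qquad c(2\lambda)=c(3\lambda)=0,\qquad c(-R)=1.$$

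A combination that uses $-R$ costs at least $1=\max\Phi$. Any other has value 0 or at least $2\lambda\ge1$. So $c$ extends to a lifting. Consider the point

$$x=1,\qquad s=0,\qquad y_{2\lambda}=y_{3\lambda}=2,\qquad y_{-R}=9\lambda/R.$$

If $h\le1/3$, then $\varphi_\alpha(2\lambda)\ge1/2$. If $h\ge1/3$, then

$$\varphi_\alpha(2\lambda)+\varphi_\alpha(3\lambda)\ge\tfrac32(1-2h)+2(3h-1)=3h-\tfrac12\ge\tfrac12.$$

Thus every $C_\alpha$ holds, and Lemma 1 gives $z(\mathcal S)\le9/R$.

The bound $1/(64f\lambda)$ is trivial for $1/8<f\le1/2$. For $f\le1/8$, take the row (8) with $e=f$, so that $b=2\lambda<2$. Consider the point

$$x=1,\qquad s_1=8f,\qquad s_{-1}=0,\qquad y_1=y_b=4,$$

with $y_{-b}>0$ determined by the row.

- If $h\le3/8$, then $\varphi_\alpha(b)\ge1/4$ by (9).
- If $h>3/8$ and $\alpha f\le1/8$, then $\varphi_\alpha(1)\ge\|\alpha\lambda+\alpha f\|\ge1/4$.
- If $\alpha f>1/8$, then $\chi_\alpha(1)s_1\ge8\alpha f>1$.

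Again every $C_\alpha$ holds, so $z(\mathcal S)\le16f/\lambda\le64f\lambda$. This completes the proof of Theorem 1. $\square$

| | GMI cut | Wedge cuts | Split closure |
|---|---|---|---|
| $R\le1$ | $1$ | $1$ | $1$ |
| $1<R<2$ | $\infty$ | $\Theta(1/(2-R))$ | $\Theta(1)$ |
| $R\ge2$ | $\infty$ | $\infty$ | $\Theta(R)$ |

Table 1: Worst-case gain $\rho_R$ of a lifting over each family, for fixed $f$.

Table 1 summarizes the results. For $R\ge2$, the bound on $\rho_R(\mathcal S)$ has the right order in $R$ for fixed $f$, and in $f$ for fixed $R$. We have not determined the joint dependence, nor optimized the constants.

The experiments in [5] found no average benefit in using the bound on $x$ to derive the cut. In the worst case the benefit is unbounded as soon as $R>1$, even with both bounds already in the formulation. The wedge cuts capture it up to a bounded factor exactly while $R<2$. Beyond that point a slightly larger range of multipliers suffices, and the remaining factor of order $R$ is out of reach for one round of split cuts.
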